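# Nonparametric regression estimation of conditional tails: data-driven asymptotic normality at a random covariate value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel estimators of the conditional tail index of a Pareto-type distribution with a random covariate in $\mathbb R^p$. The bandwidth, the threshold and the bias-correcting weight are all chosen from the data. We assume Lipschitz conditions, a locally uniform second order condition with unknown parameter $\rho<0$, and a tail index that is Hölder of a given order $s\ge1$. At a random covariate value, the studentized estimator is asymptotically standard normal. For every distribution satisfying the assumptions, its standard error is of smaller order than the usual bias–variance optimum, which is $n^{-1/\kappa+o(1)}$ with $\kappa=2+p/s+1/|\rho|$. Under additional smoothness (with local polynomials of sufficient degree) or a third order condition, the same procedure gains a power of $n$, down to $n^{-1/\kappa^*+o(1)}$ with $\kappa^*=\min\{2+p/(2s)+1/|\rho|,\ 4+2/|\rho|\}$. No confidence interval that stays valid under the basic assumptions improves this exponent for all smooth tail indices. At a fixed covariate value the corresponding limit is $1/\kappa$.

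**Keywords:** tail index, Pareto-type distribution, kernel statistic, bias-correction, threshold selection, average coverage.

## 1 Introduction

The tail index measures how slowly a heavy tail decays. Extrapolation beyond the observed range requires both an estimate of this index and a statement about its accuracy; see de Haan and Ferreira (2006). This paper is about such statements when the response $Y>0$ comes with a random covariate $X\in\mathbb R^p$.

Write $g$ for the density of $X$ and $\bar F(y;z):=\mathbb P(Y>y\mid X=z)$. Throughout,
$$\bar F(y;z)=y^{-1/\gamma(z)}\ell(y;z),\tag{1}$$
with $\gamma(z)>0$ and $\ell(\cdot;z)$ slowly varying.

Goegebeur, Guillou and Schorgen (2014), hereafter GGS, estimate $\gamma(x)$ from kernel-weighted powers of log-excesses over a threshold $\omega$, with bandwidth $h$. Their main result is asymptotic normality at rate $\sqrt{k_n}$, where $k_n=nh^p\bar F(\omega;x)$, for non-random sequences satisfying
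$$k_n\to\infty,\qquad \sqrt{k_n}\,b(\omega)\ \text{converges},\qquad \sqrt{k_n}\,h\ln\omega\to0.\tag{2}$$
Here $b$ is the second order rate function at $x$. They centre the limit by combining two estimators, with a weight that depends on the second order parameter $\rho$.

Related estimators appear in Gardes and Girard (2008), Daouia et al. (2011) and Gardes and Stupfler (2014). Goegebeur et al. (2015) give uniform rates, and Bladt et al. (2025) treat time series. Daouia et al. (2023) and, for a time trend, Li and Peng (2026) obtain faster rates from two derivatives in the covariate. When $\gamma$ has smoothness $s$, the benchmark is the best balance between the standard deviation and the two sources of bias:
$$\epsilon_n:=\inf_{h>0,\ \omega\ge\ln n}\big\{(nh^p\bar F(\omega;x))^{-1/2}+h^s+|b(\omega)|\big\}=n^{-1/\kappa+o(1)},\qquad \kappa:=2+\frac ps+\frac1{|\rho|}.\tag{3}$$
Up to logarithms, (2) corresponds to $s=1$ and the two-derivative results to $s=2$. To our knowledge, the existing limit theorems take the bandwidth and the threshold level to be deterministic, subject to conditions that involve the unknown distribution. Data-driven theory is more developed without covariates (Drees and Kaufmann, 1998; Carpentier and Kim, 2014; Lederer et al., 2025).

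After bias-correction the remaining second order bias is $o(b(\omega))$, but at an unknown rate. It is therefore unclear how far the threshold may be lowered. We show that a covariate makes this decidable. Observations from many kernel windows can be pooled, above a much higher threshold, to measure the actual error of any candidate estimator. Under the conditions of GGS, a locally uniform form of their second order expansion, and a given smoothness $s$ (their conditions imply $s=1$), we obtain the following.

* At a random covariate value, a data-driven estimator has a centred normal limit with standard error $o_{\mathbb P}(\epsilon_n)$ (Theorem 2).
* The gain is polynomial under a third order condition, or under additional smoothness if the polynomial degree is large enough. The procedure need not know whether either holds. Standard errors down to $n^{-1/\kappa^*+o(1)}$ are reached (Corollary 1), where
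$$\kappa^*:=\min\Big\{2+\frac p{2s}+\frac1{|\rho|},\ 4+\frac2{|\rho|}\Big\}<\kappa.\tag{4}$$
* The exponent $1/\kappa^*$ is sharp among procedures that stay valid under the basic assumptions. At a fixed point the sharp exponent is $1/\kappa$ (Theorem 3 and Corollary 3).

All limits are taken for a fixed distribution, and no uniformity over distributions is claimed.

Several tools are borrowed. Coverage averaged over the covariate goes back to Wahba (1983) and Nychka (1988); see also Cai et al. (2014). Estimating a squared error by a $U$-statistic on a second sample is the method of Robins and van der Vaart (2006). The second term in (4) is analogous to the $n^{-1/4}$ limit of Li (1989) for regression with known variance. The lower bound adapts arguments of Ingster (1993) and Low (1997). The new difficulty is that no observation is unbiased for $\gamma$, so the bias of the validation step must itself be checked.

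Section 2 introduces the estimators and gives a limit theorem that is uniform in the tuning parameters. Section 3 contains the selection rule and the main result. Section 4 gives the lower bound and an example. All proofs are in the appendix.

## 2 Construction of the estimators and uniform asymptotic properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and fix $x$ with $g(x)>0$. The first four conditions are those of GGS.

**$(\mathcal R_2)$** *There are $\rho=\rho(x)<0$ and a function $b(y)\to0$, ultimately of constant sign, such that for all $v>0$*
$$\lim_{y\to\infty}\frac{\bar F(vy;x)/\bar F(y;x)-v^{-1/\gamma(x)}}{b(y)}=v^{-1/\gamma(x)}\frac{v^{\rho/\gamma(x)}-1}{\gamma(x)\rho}.$$

**$(\mathcal G)$** *The density $g$ is Lipschitz.*

**$(\mathcal F)$** *For some $c_{\bar F}$ and $y_0>1$, we have $|\ln\bar F(y;z)/\ln\bar F(y;z')-1|\le c_{\bar F}|z-z'|$ for all $y\ge y_0$ and all $z,z'$.*

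**$(\mathcal K)$** *The kernel $K$ is a bounded density supported in the unit ball.*

Put
$$m_t(y;z):=\mathbb E[\ln^t(Y/y)\mid Y>y,X=z],\qquad r_t(y;z):=\frac{m_{t+1}(y;z)}{(t+1)m_t(y;z)}.$$
Under $(\mathcal R_2)$, the function $|b|$ is regularly varying with index $\rho/\gamma(x)$ (de Haan and Ferreira, 2006, Appendix B). Moreover, Lemma 1 of GGS gives, for integers $t\ge0$,
$$m_t(y;x)=t!\,\gamma^t(x)\Big\{1+\frac{b(y)}{\gamma(x)\rho}\big[(1-\rho)^{-t}-1\big](1+o(1))\Big\}.\tag{5}$$
Thus the next condition holds automatically at $z=x$. It asks that the expansion persist near $x$.

**$(\mathcal U)$** *For $t=0,1$, we have $r_t(y;z)-\gamma(z)\sim b(y)/(1-\rho)^{t+1}$ as $y\to\infty$ and $|z-x|\ln y\to0$.*

For example, consider the Hall class
$$\bar F(y;z)=c_1(z)y^{-1/\gamma(z)}\{1+c_2(z)y^{\rho(z)/\gamma(z)}(1+o(1))\},\tag{6}$$
with $o(1)$ uniform near $x$, $\gamma$ and $\rho$ Lipschitz, and $c_2$ continuous and nonzero at $x$. Integration gives (5) uniformly in $z$, with rate function $\gamma(z)\rho(z)c_2(z)y^{\rho(z)/\gamma(z)}$. Hence $(\mathcal R_2)$ and $(\mathcal U)$ hold.

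**$(\mathcal H_s)$** *Near $x$, the function $\gamma$ has derivatives up to order $\lceil s\rceil-1$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$.*

We take $s\ge1$. Letting $y\to\infty$ in $(\mathcal F)$ gives $(\mathcal H_1)$.

Set $L:=\ln n$ and $H:=L^{-3}$. Let $B=B_n$ be any non-random cube of side $H$ at distance $O(H)$ from $x$. Let $X_0$ be uniform on $B$ and independent of the sample, and write $\mathbb P_0$ for probability given the sample. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform probability on $B$. The last $\lceil n/L\rceil$ observations form the *validation sample*. The other $n_1\sim n$ form the *estimation sample*.

Fix an integer $q\ge s-1$. Let $U(v)$ be the vector of monomials of degree at most $q$, with first entry $1$, and let $e_1$ be the first unit vector. Put
$$S:=\int KUU',\qquad V_K:=\int(e_1'S^{-1}UK)^2.$$
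With $v_i:=(z-X_i)/h$ and sums over the $i\le n_1$ with $Y_i>\omega$, define for $t=0,1$
$$\hat S_t(z):=\sum K(v_i)U(v_i)U(v_i)'\ln^t\frac{Y_i}\omega,\qquad \hat T_t(z):=\frac1{t+1}\sum K(v_i)U(v_i)\ln^{t+1}\frac{Y_i}\omega.$$
Let $\hat\gamma_t(z):=e_1'\hat S_t^{-1}\hat T_t$, truncated to $[0,L]$ and set to $0$ if $\hat S_t$ is singular. For $\lambda=(h,\omega,a)$, the candidate estimator is
$$\hat\gamma_\lambda:=(1-a)\hat\gamma_0+a\hat\gamma_1.$$
For $q=0$ and apart from truncation, $\hat\gamma_t(z)$ is the estimator $\hat\gamma_n^{(2)}(z,t,K,K)$ of GGS, and $\hat\gamma_\lambda$ is their weighted sum. Local polynomials were used for tail indices by Beirlant and Goegebeur (2004).

Let $S_t:=\mathbb E\hat S_t$, $\theta_t:=S_t^{-1}\mathbb E\hat T_t$ and $\gamma_t(z):=e_1'\theta_t$. The bias function and the standard error of $\hat\gamma_\lambda$ are
$$\mu_\lambda:=(1-a)\gamma_0+a\gamma_1-\gamma,\qquad \sigma_\lambda^2:=\frac{\gamma^2(x)V_K(1+a^2)}k,\qquad k:=n_1h^pg(x)\bar F(\omega;x).$$
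We obtain $\hat\sigma_\lambda$ by two substitutions. First, $k$ is replaced by
$$\hat k:=(h/H)^p\,\#\{i\le n_1:X_i\in B,\ Y_i>\omega\}.$$
Second, $\gamma(x)$ is replaced by the average $\check\gamma$ of $\ln(Y_i/L)$ over the $i\le n_1$ with $X_i\in B$ and $Y_i>L$.

Let $\Lambda$ be the set of $\lambda$ with $\hat k\ge L^{12}$ on the grid
$$h\in e^{\mathbb Z/L}\cap[n^{-1},L^{-9}],\qquad \omega\in e^{\mathbb Z/L}\cap[L,e^{L^2}],\qquad a\in n^{-1}\mathbb Z\cap[-\ln L,\ln L].$$
This grid contains at most $L^5$ pairs $(h,\omega)$.

Put $\eta:=L^{-c_0}$ with $c_0:=\min\{1/4,\ |\rho|/(2\gamma(x))\}$. The symbols $O(\cdot)$ and $o(\cdot)$ denote non-random bounds that are uniform in $z$, $y$ and $\lambda$.

**Lemma 1** *Assume $(\mathcal R_2)$, $(\mathcal G)$ and $(\mathcal F)$. For $|z-x|=O(H)$, $y\in[L,e^{L^2}]$ and each integer $t\ge0$,*
$$g(z)\bar F(y;z)=g(x)\bar F(y;x)(1+O(1/L)),\qquad m_t(y;z)=t!\,\gamma^t(x)+O(\eta).$$

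**Lemma 2** *Assume also $(\mathcal K)$, $(\mathcal U)$ and $(\mathcal H_s)$. For $z\in B\cup\{x\}$, $h\le L^{-9}$, $\omega\in[L,e^{L^2}]$ and $t=0,1$,*
$$\gamma_t(z)-\gamma(z)=b(\omega)\{(1-\rho)^{-t-1}+o(1)\}+O(h^s).$$

The next theorem holds simultaneously for all candidates, and hence after any data-driven choice in $\Lambda$. We write $\Phi$ for the standard normal distribution function.

**Theorem 1** *Assume $(\mathcal R_2)$, $(\mathcal G)$, $(\mathcal F)$ and $(\mathcal K)$. Then*
$$\max_{\lambda\in\Lambda}\sup_u\Big|\mathbb P_0\Big(\frac{\hat\gamma_\lambda(X_0)-\gamma(X_0)-\mu_\lambda(X_0)}{\hat\sigma_\lambda}\le u\Big)-\Phi(u)\Big|\xrightarrow{\mathbb P}0.\tag{7}$$
*Moreover, with probability tending to one, for all $\lambda\in\Lambda$ and all constants $\beta\in\mathbb R$,*
$$\hat\sigma_\lambda=\sigma_\lambda(1+O(\eta)),\qquad \|\hat\gamma_\lambda-\gamma-\beta\|^2=(\sigma_\lambda^2+\|\mu_\lambda-\beta\|^2)(1+O(\eta)).\tag{8}$$

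## 3 Data-driven bias-corrected estimation of $\gamma$

By (8), the bias of a candidate is negligible exactly when its squared error is close to $\hat\sigma_\lambda^2$. We estimate that squared error in two ways.

For an integer $j$, take the $N_j$ validation observations with $X_i\in B$ and $Y_i>e^j$, and put $Z_i:=\ln Y_i-j$. Divide them, in index order, into $\lceil L^2\rceil$ groups of size $N':=\lfloor N_j/\lceil L^2\rceil\rfloor$, discarding the remainder. Below, sums run over one group and "med" is the median over the groups.

Let $d_1:=2+p/(2s)$ and $d_2:=4$. Split $B$ into $\lceil N_j^{1/(sd_1)}\rceil^p$ congruent cubes. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $q$ on each of them, and let $\Pi_j(\cdot,\cdot)$ be its kernel. For a function $f$ on $B$, set
$$D_j^{(1)}(f):=\|f-\Pi_jf\|^2+\operatorname{med}\frac{\sum_{i\ne i'}(Z_i-f(X_i))\,\Pi_j(X_i,X_{i'})\,(Z_{i'}-f(X_{i'}))}{N'(N'-1)},$$
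$$D_j^{(2)}(f):=\operatorname{med}\frac1{N'}\sum_i\big\{f^2(X_i)-2f(X_i)Z_i+\tfrac12Z_i^2\big\}.$$
The first statistic relies on the smoothness of $\gamma$. The second relies on the identity $\mathbb EZ^2/2=(\mathbb EZ)^2$ for an exponential variable $Z$.

For $\nu=1,2$, let $j_\nu=j_\nu(\lambda)$ be the largest integer $j\in[1+\ln L,L^2]$ with $N_j\ge(L^4/\hat\sigma_\lambda)^{d_\nu}$. This is the highest level at which enough data remain to resolve an error of size $\hat\sigma_\lambda$. Define
$$\Theta(\lambda):=\min_{\nu=1,2}\ \max_{j\in\{j_\nu-1,\,j_\nu\}}\Big|\frac{D_j^{(\nu)}(\hat\gamma_\lambda)}{\hat\sigma_\lambda^2}-1\Big|,$$
where an undefined term counts as $+\infty$. The validation bias changes by a constant factor between two consecutive levels, so it cannot hide the bias of the candidate at both.

From now on, the *basic assumptions* are $(\mathcal R_2)$, $(\mathcal G)$, $(\mathcal F)$, $(\mathcal K)$, $(\mathcal U)$ and $(\mathcal H_s)$.

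**Lemma 3** *Under the basic assumptions, fix $0<c<1/\kappa^*$. There is a constant $C$ such that, with probability tending to one, the following hold for all $\lambda\in\Lambda$.*

*(i) If $\Theta(\lambda)\le1$, then $\|\mu_\lambda\|^2\le C(\Theta(\lambda)+o(1))\sigma_\lambda^2$.*

*(ii) If $\sigma_\lambda\ge n^{-c}$ and $\|\mu_\lambda\|\le\sigma_\lambda$, then $\Theta(\lambda)\le\|\mu_\lambda\|^2/\sigma_\lambda^2+O(\eta)$.*

The selection rule computes a reference scale, then a tolerance, and finally the most precise candidate within that tolerance:
$$\hat\epsilon_n:=\min\{\hat\sigma_\lambda:\lambda\in\Lambda,\ a=0,\ h^s\le\hat\sigma_\lambda,\ \Theta(\lambda)\le1\},$$
$$\hat\tau_n:=\frac1{\ln L}+\min_{\lambda\in\Lambda}\Big\{\Theta(\lambda)+\frac{\hat\sigma_\lambda}{\hat\epsilon_n}\Big\},\qquad \hat\lambda\in\arg\min\{\hat\sigma_\lambda:\lambda\in\Lambda,\ \Theta(\lambda)\le\hat\tau_n\}.$$
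Put $\tilde\gamma_n:=\hat\gamma_{\hat\lambda}$ and $\tilde\sigma_n:=\hat\sigma_{\hat\lambda}$. These are well defined with probability tending to one, and are set to $1$ otherwise. The rule uses only the sample, $B$, $K$, $s$ and $q$.

**Theorem 2** *Under the basic assumptions the following hold.*

*(i) The studentized estimator is asymptotically standard normal:*
$$\sup_u\Big|\mathbb P_0\Big(\frac{\tilde\gamma_n(X_0)-\gamma(X_0)}{\tilde\sigma_n}\le u\Big)-\Phi(u)\Big|\xrightarrow{\mathbb P}0.$$

*(ii) $\tilde\sigma_n/\epsilon_n\xrightarrow{\mathbb P}0$.*

*(iii) Fix $0<c<1/\kappa^*$. With probability tending to one, $\tilde\sigma_n\le(1+o(1))\sigma_\lambda$ for every $\lambda\in\Lambda$ with $\|\mu_\lambda\|\le\sigma_\lambda/\ln\ln n$ and $\sigma_\lambda\ge n^{-c}$.*

Part (iii) turns extra regularity into a faster rate. One kind is more smoothness. Another is the following third order condition.

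**$(\mathcal R_3)$** *There are $\rho'<\rho$ and functions $b(y;\cdot)$, bounded in the Hölder norm of order $s'$ near $x$, such that for $t=0,1$, uniformly near $x$,*
$$r_t(y;z)=\gamma(z)+\frac{b(y;z)}{(1-\rho)^{t+1}}+O\big(\bar F(y;z)^{|\rho'|}\big).$$

**Corollary 1** *In addition to the basic assumptions, let $(\mathcal H_{s'})$ hold for some $s'\in[s,q+1]$. Take $\rho'$ from $(\mathcal R_3)$ if that condition holds, and $\rho':=\rho$ otherwise. Then $\tilde\sigma_n=O_{\mathbb P}(n^{-c})$ for every*
$$0<c<1/\max\{\kappa^*,\ 2+p/s'+1/|\rho'|\}.$$

The evaluation point may also be a new draw of the covariate.

**Corollary 2** *Let the basic assumptions hold at almost every $x$ with $g(x)>0$. Tile $\mathbb R^p$ by cubes of side $H$ and apply the rule in each, obtaining functions $\tilde\gamma_n(\cdot)$ and $\tilde\sigma_n(\cdot)$. Then Theorem 2(i) holds with $X_0$ drawn from $g$ and with $\tilde\sigma_n(X_0)$ in place of $\tilde\sigma_n$.*

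At $x$ itself, the first step of the rule gives a limit theorem within any diverging factor of $\epsilon_n$.

**Corollary 3** *Under the basic assumptions, take $B$ at distance at least $H$ from $x$, and let $(\hat h,\hat\omega,0)$ attain $\hat\epsilon_n$. Let $w_n\to\infty$ with $w_n\le L$, and compute $\hat\gamma_0(x)$ with bandwidth $w_n^{-2/p}\hat h$ and threshold $\hat\omega$. Then $\hat\epsilon_n\asymp\epsilon_n$ with probability tending to one, and*
$$\frac{\hat\gamma_0(x)-\gamma(x)}{w_n\hat\epsilon_n}\xrightarrow{\mathcal D}N(0,1).$$

To compare with GGS, take the class (6) and $s=1$, so that $\epsilon_n\asymp n^{-1/\kappa}$. Condition (2) gives $\bar F(\omega;x)=O(k_n^{-1/(2|\rho|)})$ and $h=o(k_n^{-1/2}/\ln k_n)$. Hence $\sqrt{k_n}=o(n^{1/\kappa}L^{-p/\kappa})$. Corollary 3 with $w_n=\ln\ln n$ is therefore already faster than every rate allowed by (2).

## 4 Optimality results and an example

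Fix $s\ge1$, $\rho_0<0$ and $\varepsilon>0$. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy the basic assumptions at $x$ with $|\rho(x)-\rho_0|<\varepsilon$. For intervals $I_n(z)$ computed from the sample, consider two requirements:

(V) $\liminf_n\mathbb P(\gamma(X_0)\in I_n(X_0))\ge2/3$ for every law in $\mathcal P$;

(L$_c$) $\mathbb P(|I_n(X_0)|\le n^{-c})\to1$ for every law in $\mathcal P$ whose $\gamma$ is infinitely differentiable.

**Theorem 3** *Evaluate $\kappa$ and $\kappa^*$ at $\rho_0$.*

*(i) If $c<1/\kappa^*$ and $\varepsilon$ is small enough, there are intervals satisfying (V) and (L$_c$). If $c>1/\kappa^*$, there are none, whatever $\varepsilon>0$.*

*(ii) If $X_0$ is replaced by the fixed point $x$, the same holds with $\kappa$ in place of $\kappa^*$.*

So the polynomial gain is unavailable at a fixed point. Note also that $\kappa^*$ no longer depends on the dimension once $p\ge2s(2+1/|\rho|)$.

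As an example, take the Burr family used in the simulations of GGS:
$$\bar F(y;z)=(1+y^{-\rho/\gamma(z)})^{1/\rho},\qquad p=1,\quad\rho=-1.$$
Here $\bar F(y;z)=y^{-1/\gamma(z)}\{1+\rho^{-1}y^{\rho/\gamma(z)}+O(y^{2\rho/\gamma(z)})\}$. Thus $(\mathcal R_3)$ holds with $b(y;z)=\gamma(z)y^{\rho/\gamma(z)}$, $\rho'=2\rho$ and $s'=s$. Corollary 1 gives the following bounds.

| Smoothness of $\gamma$ | Benchmark $\epsilon_n$ | Upper bound on $\tilde\sigma_n$ |
|---|---|---|
| $s=1$ (with $q=0$) | $n^{-1/4}$ | $n^{-2/7+o(1)}$ |
| $s=2$ (with $q=1$) | $n^{-2/7}$ | $n^{-4/13+o(1)}$ |

The powers of $L$ in the rule were chosen to keep the proofs short. They are not calibrated for moderate samples, and we make no claim about finite sample performance.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$, $z$ or $\lambda$, and $n$ is taken large.

### Proof of Lemma 1

Since $|\ln\bar F(y;x)|\le C\ln y$ for $y\ge y_0$, condition $(\mathcal F)$ gives $\bar F(y;z)=\bar F(y;x)\exp(O(H\ln y))$ for all such $y$. Together with $(\mathcal G)$ and $HL^2=1/L$, this proves the first claim.

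It also gives, for $u\ge0$,
$$\frac{\bar F(ye^u;z)}{\bar F(y;z)}=\frac{\bar F(ye^u;x)}{\bar F(y;x)}\exp(O(1/L+Hu)).$$
By Potter's bound, the ratio on the right is at most $2e^{-u/(2\gamma(x))}$. Integrating against $tu^{t-1}du$ yields $m_t(y;z)=m_t(y;x)+O(1/L)$. The second claim follows from (5), because $\sup_{y\ge L}|b(y)|=O(\eta)$. ∎

### Proof of Lemma 2

A change of variables and Lemma 1 give, without using $(\mathcal U)$ or $(\mathcal H_s)$,
$$S_t=k\{t!\,\gamma^t(x)S+O(\eta)\},\qquad \theta_t=\gamma(x)e_1+O(\eta).\tag{9}$$
The matrix $S$ is positive definite because $K$ is a density. Moreover,
$$\gamma_t(z)=\int K_t(v)\,r_t(\omega;z-hv)\,dv,\tag{10}$$
where
$$K_t(v):=n_1h^pe_1'S_t^{-1}U(v)K(v)\,g(z-hv)\bar F(\omega;z-hv)m_t(\omega;z-hv).$$
By (9), $K_t$ is uniformly bounded. By the definition of $S_t$, we have $\int K_tP=P(0)$ for every polynomial $P$ of degree at most $q$. Insert $(\mathcal U)$ in (10) and expand $\gamma$ around $z$. ∎

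### Proof of Theorem 1

*Poissonization.* All statistics use only observations whose covariate lies in a ball of radius $O(H)$ around $x$. The total variation distance between the Binomial$(n_1,\pi)$ and Poisson$(n_1\pi)$ laws is at most $\pi$ (Barbour and Hall, 1984). At a cost $O(H^p)$ in probability, we may therefore replace the estimation sample in this ball by a Poisson process with the same mean measure.

*Standard errors.* We have $\mathbb E\hat k=k(1+O(1/L))$ and $\operatorname{Var}\hat k\le Ck$. Apply Chebyshev's inequality and a union bound over the $L^5$ pairs $(h,\omega)$. With probability tending to one, pairs with $k<L^{12}/2$ do not occur in $\Lambda$, and $\hat k=k(1+O(1/L))$ for all other pairs. The statistic $\check\gamma$ averages $n^{1-o(1)}$ terms, so Lemma 1 gives $\check\gamma=\gamma(x)+O(\eta)$ with probability tending to one. This proves the first part of (8).

*A fixed point.* Let $z\in B\cup\{x\}$, $h\le L^{-9}$, $\omega\in[L,e^{L^2}]$ and $k\ge L^{12}/2$. Put
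$$W_t:=\hat T_t-\hat S_t\theta_t,\qquad \xi_t:=\sqrt k\,e_1'S_t^{-1}W_t,\qquad \zeta(z):=\frac{(\xi_0,\ \xi_1-\xi_0)'}{\gamma(x)\sqrt{V_K}}.$$
The entries of $W_t$ and $\hat S_t-S_t$ are centred Poisson sums. By Lemma 1, their joint cumulants of each fixed order are $O(k)$.

For a standard exponential variable $E$, the variables $E-1$ and $E^2/2-E$ have variances $1$ and $2$ and covariance $1$. Hence (9) and Lemma 1 give $\operatorname{Cov}\zeta(z)=I_2+O(\eta)$. The cumulants of $\zeta(z)$ of order $m\ge3$ are $O(k^{1-m/2})$. So $\zeta(z)$ has bounded moments and converges in law to $N_2(0,I_2)$, uniformly in $(z,h,\omega)$.

Let $R_t(z):=\sqrt k(\hat\gamma_t-\gamma_t)(z)-\xi_t$, and consider the event where $|\hat S_t-S_t|$ and $|W_t|$ are both at most $k^{3/4}$. On this event no truncation occurs, and
$$|R_t|=\sqrt k\,|e_1'(\hat S_t^{-1}-S_t^{-1})W_t|\le Ck^{-3/4}|W_t|.$$
By Markov's inequality with high moments, the complement has probability $O(k^{-10})$. On it, $|R_t|\le CL\sqrt k+|\xi_t|$. Therefore
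$$\mathbb ER_t^2(z)\le Ck^{-1/2}\le CL^{-6}.\tag{11}$$
Markov's inequality and a union bound give $\|R_t\|\le L^{-1/4}$ for all grid pairs with $k\ge L^{12}/2$, with probability $1-O(L^{-1/2})$. On that event,
$$\hat\gamma_\lambda-\gamma=\mu_\lambda+\sigma_\lambda\Big\{\frac{(1,a)\zeta}{\sqrt{1+a^2}}+R_\lambda\Big\},\qquad\|R_\lambda\|\le CL^{-1/4}.\tag{12}$$

*Averaging over $B$.* The vectors $\zeta(z)$ and $\zeta(z')$ are independent when $|z-z'|>2h$. Let $\phi$ have at most quadratic growth, and let $u$ be non-random with $\|u\|\le1$. From $2|u(z)u(z')|\le u^2(z)+u^2(z')$ we get
$$\operatorname{Var}\langle\phi(\zeta),u\rangle\le C(h/H)^p\le CL^{-6}.$$
So with probability $1-O(L^{-1/2})$, this inner product is within $L^{-1/4}$ of its mean for all pairs. The function $u$ may depend on the pair.

First take $u=1$ and let $\phi$ be a product of two coordinates. This shows that the second moment matrix of $\zeta(X_0)$ under $\mathbb P_0$ is $I_2+O(\eta)$.

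Next let $\phi$ be a coordinate, and let $u$ run through an orthonormal basis of the span of $1$, $\gamma_0-\gamma$ and $\gamma_1-\gamma$. This gives $|\langle\zeta,\mu_\lambda-\beta\rangle|\le C\eta\|\mu_\lambda-\beta\|$ for all $a$ and $\beta$. Expanding the square in (12) now proves (8).

Finally take $u=1$ and let $\phi$ run through a countable convergence-determining class of bounded continuous functions. It follows that the $\mathbb P_0$-law of $\zeta(X_0)$ converges weakly to $N_2(0,I_2)$, in probability and uniformly over the pairs. Weak convergence to this limit is uniform over half-planes. Together with (12), this proves (7). ∎

### Proof of Lemma 3

Work on the event (8). Write $f=\hat\gamma_\lambda$, $\mu=\mu_\lambda$ and $\sigma=\sigma_\lambda$. Then $|f|\le L^2$ and $\sigma\le CL^{-6}\ln L$. By (9), $\|\mu\|\le C\eta\ln L$. In particular $\|f-\gamma\|=o(1)$.

Put $\beta_j:=b(e^j)/(1-\rho)$. For $\ln L\le j\le L^2$, condition $(\mathcal U)$ gives $m_1(e^j;\cdot)=\gamma+\beta_j(1+o(1))$ on $B$. By regular variation,
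$$\beta_{j-1}/\beta_j=e^{|\rho|/\gamma(x)}+o(1).\tag{13}$$

Condition on the estimation sample and on $N_j\ge L^3$. The exceedances are then i.i.d. By Lemma 1, their covariates have density $\pi_j=1+O(1/L)$ with respect to the uniform law on $B$.

Each group statistic lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, so does the median, except with probability $e^{-L^2/8}$; this is the standard median-of-means argument. There are $O(n^2)$ triples $(\lambda,j,\nu)$, so we may assume that the bound holds for all of them.

Below, $j\in\{j_\nu-1,j_\nu\}$. Then $t_j:=N_j^{-1/d_\nu}\le2\sigma L^{-4}$, and in particular $N_j\ge L^3$.

*The first statistic.* Let $w:=(m_1(e^j;\cdot)-f)\pi_j$. The $U$-statistic has mean $\|\Pi_jw\|^2$. We have $\mathbb E[(Z-f(X))^2\mid X]\le CL^4$. Also, the squared kernel of $\Pi_j$ integrates to its rank, which is at most $CN_j^{p/(sd_1)}=CN_j^2t_j^4$. Hoeffding's variance formula therefore bounds the variance by
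$$\frac{CL^4\|\Pi_jw\|^2}{N'}+\frac{CL^8N_j^2t_j^4}{N'^2}\le CL^6t_j^2\|\Pi_jw\|^2+CL^{12}t_j^4.$$
With $\bar D:=\|f-\Pi_jf\|^2+\|\Pi_jw\|^2$, it follows that $|D_j^{(1)}-\bar D|\le C(\bar D+\sigma^2)/L$.

Let $\Delta:=f-\gamma-\beta_j$. Then $\|w+\Delta\|\le C\|\Delta\|/L+o(|\beta_j|)$. Since $\Pi_j$ preserves constants,
$$f-\Pi_jf=(\Delta-\Pi_j\Delta)+(\gamma-\Pi_j\gamma),$$
and $\|\gamma-\Pi_j\gamma\|\le Ct_j$ by $(\mathcal H_s)$. Pythagoras' theorem and the triangle inequality give
$$\bar D^{1/2}=\|\Delta\|(1+O(1/L))+O(t_j)+o(|\beta_j|).$$
Using (8), we conclude that
$$D_j^{(1)}=(\sigma^2+\|\mu-\beta_j\|^2)(1+O(\eta))+o(|\beta_j|)\,(\sigma+\|\mu-\beta_j\|+|\beta_j|).\tag{14}$$

*The second statistic.* The standard deviation of a group average is at most $CL^4/\sqrt{N'}\le CL^5t_j^2\le C\sigma^2/L$. Its mean is
$$\langle\pi_j,\ (f-m_1)^2+m_1(r_1-r_0)\rangle,$$
with all functions taken at level $e^j$. Since $\|f-\gamma\|=o(1)$, we have $\|f-m_1\|^2=\|f-\gamma\|^2+o(|\beta_j|)$. By $(\mathcal U)$ and (8),
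$$D_j^{(2)}=(\sigma^2+\|\mu\|^2)(1+O(\eta))+\frac{\gamma(x)\rho}{1-\rho}\beta_j(1+o(1)).\tag{15}$$

*Part (i).* Suppose first that the minimum in $\Theta=\Theta(\lambda)$ is attained at $\nu=1$. At both levels, (14) gives
$$\|\mu-\beta_j\|^2\le(\Theta+o(1))\sigma^2+o(\beta_j^2).$$
The triangle inequality then bounds $|\beta_{j_1-1}-\beta_{j_1}|$, and (13) turns this into $\beta_{j_1}^2\le C(\Theta+o(1))\sigma^2$. The bound on $\|\mu\|^2$ follows.

If the minimum is attained at $\nu=2$, subtract (15) at the two levels and use (13). This gives
$$|\beta_{j_2}|\le C\Theta\sigma^2+C\eta(\sigma^2+\|\mu\|^2).$$
Substituting in (15) yields $\|\mu\|^2\le C(\Theta+\eta)\sigma^2$.

*Part (ii).* Note that $\kappa^*=\min_\nu(d_\nu+\nu/|\rho|)$. Choose $\nu$ and $c'>c$ with $c'(d_\nu+\nu/|\rho|)<1$, and put $j_0:=\lceil\nu c'\gamma(x)L/|\rho|\rceil$.

Then $\mathbb EN_{j_0}=n^{1-\nu c'/|\rho|+o(1)}$, so $N_{j_0}\ge n^{c'd_\nu}$ with probability tending to one. On that event, $\sigma\ge n^{-c}$ implies that $j_\nu$ exists and $j_\nu\ge j_0$. Hence at both levels
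$$|\beta_j|\le n^{-\nu c'+o(1)}\le\sigma^\nu/L.$$
Since $\|\mu\|\le\sigma$, (14) or (15) gives $D_j^{(\nu)}=\sigma^2+\|\mu\|^2+O(\eta\sigma^2)$. ∎

### Proof of Theorem 2

*The benchmark.* Taking $h$ and $\omega$ to be powers of $n$ shows that $\epsilon_n\le n^{-1/\kappa+o(1)}$. Conversely, if the three terms in (3) are at most $n^{-c}$, regular variation gives $n^{2c}\le n^{1-cp/s-c/|\rho|+o(1)}$. This proves the order stated in (3).

Choose $(h_n,\omega_n)$ for which the sum in (3) is at most $2\epsilon_n$. We claim that
$$(nh_n^p\bar F(\omega_n;x))^{-1/2}\asymp\epsilon_n.\tag{16}$$
Otherwise this term is $o(\epsilon_n)$ along a subsequence. The sum at $(h_n/M,M\omega_n)$ is then at most $(2M^{-s}+2M^{\rho/\gamma(x)}+o(1))\epsilon_n$. For large fixed $M$ this contradicts the definition of $\epsilon_n$.

The bounds on the three terms also give $n^{c-1}\le h_n\le n^{-c}$ and $n^c\le\omega_n\le n^C$ for some $c>0$. So constant multiples of $h_n$ and $\omega_n$ can be rounded to the grid with relative error $o(1)$. The resulting candidates belong to $\Lambda$ with probability tending to one. For bounded $a$, their standard errors are $n^{-1/\kappa+o(1)}$, which lies in the range of Lemma 3(ii) because $\kappa^*<\kappa$. The remaining statements hold with probability tending to one.

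*The reference scale.* For $\lambda=(h_n/M,\omega_n,0)$, (16) and Lemma 2 give $\sigma_\lambda\asymp M^{p/2}\epsilon_n$ and $\|\mu_\lambda\|+h^s\le C\epsilon_n$. By Lemma 3(ii), for large fixed $M$ this candidate meets the constraints defining $\hat\epsilon_n$. Hence $\hat\epsilon_n\le C\epsilon_n$.

Conversely, let $\lambda$ meet those constraints. Lemma 3(i) gives $\|\mu_\lambda\|\le C\sigma_\lambda$, and Lemma 2 then gives
$$h^s+|b(\omega)|\le C\sigma_\lambda.\tag{17}$$
Thus $\epsilon_n\le C\sigma_\lambda$, and so $\hat\epsilon_n\asymp\epsilon_n$.

*The tolerance.* Let $a^*:=(\rho-1)/\rho$, so that $(1-a^*)(1-\rho)^{-1}+a^*(1-\rho)^{-2}=0$. For a small fixed $\vartheta>0$, consider the rounded version of
$$\lambda=\big(\vartheta^{2/s}h_n,\ \ \vartheta^{\gamma(x)(2+2p/s)}\omega_n,\ \ a^*\big).$$
Compared with $(h_n,\omega_n)$, this multiplies $k$ by $\vartheta^{-2}+o(1)$, and it keeps $b(\omega)$ at most of order $\epsilon_n$. By (16) and Lemma 2,
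$$\sigma_\lambda\asymp\vartheta\epsilon_n,\qquad\|\mu_\lambda\|\le C\vartheta^2\epsilon_n+o(\epsilon_n),$$
with constants independent of $\vartheta$. Lemma 3(ii) gives $\Theta(\lambda)+\hat\sigma_\lambda/\hat\epsilon_n\le C\vartheta+o(1)$. Since $\vartheta$ is arbitrary, $\hat\tau_n\to0$ in probability.

*Conclusion.* By Lemma 3(i), $\|\mu_{\hat\lambda}\|/\sigma_{\hat\lambda}\to0$ in probability. Part (i) follows from (7) and Markov's inequality under $\mathbb P_0$.

The minimizer in the definition of $\hat\tau_n$ satisfies $\Theta(\lambda)\le\hat\tau_n$ and $\hat\sigma_\lambda\le\hat\tau_n\hat\epsilon_n$. Hence $\tilde\sigma_n\le\hat\tau_n\hat\epsilon_n$, which gives (ii).

For $\lambda$ as in (iii), Lemma 3(ii) gives $\Theta(\lambda)\le(\ln L)^{-2}+O(\eta)\le\hat\tau_n$. Hence $\tilde\sigma_n\le\hat\sigma_\lambda$. ∎

### Proof of Corollary 1

Choose $c'>c$ in the same range as $c$. On the grid, take $\omega$ with $\bar F(\omega;x)=n^{-c'/|\rho'|+o(1)}$, and then $h$ with $k\asymp n^{2c}$. Since $c'(2+p/s'+1/|\rho'|)<1$, we have $h^{s'}\le n^{-c'}$.

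If $\rho'=\rho$, take $a=0$ and apply Lemma 2 with $s'$ in place of $s$. Under $(\mathcal R_3)$, take $|a-a^*|\le1/n$ and note that (10) gives
$$\gamma_t(z)=\gamma(z)+\frac{b(\omega;z)}{(1-\rho)^{t+1}}+O\big(h^{s'}+\bar F(\omega;x)^{|\rho'|}\big).$$
In both cases $\|\mu_\lambda\|\le n^{-c'+o(1)}$ and $\sigma_\lambda\asymp n^{-c}$. Theorem 2(iii), with $c'$ in place of $c$, completes the proof. ∎

### Proof of Corollary 2

Fix $u$, and let $\chi_n(z)$ be the indicator of $\tilde\gamma_n(z)-\gamma(z)\le u\tilde\sigma_n(z)$. Let a bar denote averaging over the cubes of the tiling. Then
$$\int\chi_ng=\int\bar\chi_ng+\int\chi_n(g-\bar g).$$
The last term tends to zero because $\bar g\to g$ in $L^1$. By Theorem 2(i), $\bar\chi_n(x)\to\Phi(u)$ in probability for almost every $x$ with $g(x)>0$. Dominated convergence gives $\int\chi_ng\to\Phi(u)$ in probability. Monotonicity in $u$ makes the convergence uniform. ∎

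### Proof of Corollary 3

The relation $\hat\epsilon_n\asymp\epsilon_n$ was shown in the proof of Theorem 2. The triple $(\hat h,\hat\omega,\hat\epsilon_n)$ depends on the estimation sample only through covariates within $L^{-9}$ of $B$. After Poissonization it is therefore independent of the estimation sample within $L^{-9}$ of $x$.

Condition on this triple. The new bandwidth gives standard error $w_n\hat\epsilon_n(1+o(1))$, with $k\asymp(w_n\epsilon_n)^{-2}\ge L^{12}$. By (17) and Lemma 2, the bias at $x$ is $O(\hat\epsilon_n)$, which is negligible. The result follows from (11) and the uniform convergence in law of $\zeta(x)$. ∎

### Proof of Theorem 3

*Attainability.* For (i), take $q+1\ge\max\{2s,p/2\}$. With $s'=q+1$ we have $2+p/s'+1/|\rho|\le\kappa^*$ for every $\rho$. By Theorem 2, Corollary 1 and the continuity of $\kappa^*$ in $\rho$, the intervals $\tilde\gamma_n(z)\pm2\tilde\sigma_n$ satisfy both requirements. For (ii), use Corollary 3.

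*Impossibility in (i).* Suppose that (V) and (L$_c$) hold, and fix $c'\in(1/\kappa^*,c)$. Put $\beta:=|\rho_0|$, and let $\vartheta\in(0,1/2)$ be small. Fix a Lipschitz density $g$ with $g(x)>0$. We construct laws $P_0,P_1,\dots$ in $\mathcal P$, each with smooth $\gamma$, whose limit lies in $\mathcal P$ and violates (V).

Start from
$$\bar F_0(e^u;z):=\tfrac12e^{-u}(1+e^{-\beta u}),\qquad u\ge0.$$
At stage $l\ge1$, take a large $n=n_l>n_{l-1}$, where $n_0:=1$. Put $\delta:=n^{-c'}$, and define $u_1$ by $e^{-\beta u_1}=\delta^{1-\vartheta}$. Split $B_n$ into cubes $Q_i$ with centres $z_i$ and side $h\sim\delta^{(1-\vartheta)/s}$.

Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $(-\frac12,\frac12)^p$, equal to $1$ on a centred cube of volume $9/10$. For signs $\varsigma_i=\pm1$, let
$$\varphi_l(z):=\delta\sum_i\varsigma_i\psi\big((z-z_i)/h\big).$$
With $w:=(u-u_1)_+$ and $\chi:=\min\{1,(u-2u_1)_+\}$, define $\bar F_l:=\bar F_{l-1}M_l$, where
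$$M_l(u;z):=1+\sinh(\varphi_lw)+\chi\,\{\cosh(\varphi_lw)-1\}.$$
The part that is odd in the signs starts at $u_1$. The even part is delayed until $2u_1$.

*The laws belong to $\mathcal P$.* Write $\ln M_l=\varphi_l\cdot(u-u_1)+R_l$. Then:

* $|\partial_uR_l|\le\delta$ for $u<u_1$;
* $|\partial_uR_l|\le C\delta^2L^2$ for $u_1<u<2u_1+1$;
* $R_l=0$ for $u\ge2u_1+1$.

By the choice of $u_1$, it follows that $|R_l|+|\partial_uR_l|\le C\delta^\vartheta e^{-\beta u}$. The Hölder norm of order $s$ of $\varphi_l$ is at most $C\delta h^{-s}\le C\delta^\vartheta$. The derivative of $\ln M_l$ with respect to $\varphi_l$ is at most $Cu$ in absolute value. None of these constants depends on $l$.

Require $\delta^\vartheta\le2^{-l}\vartheta'$ for a sufficiently small constant $\vartheta'$. Then for every $l\le\infty$, the function $\bar F_l$ is a survival function with hazard
$$\alpha_l:=-\partial_u\ln\bar F_l(e^u;z)\ge1-\vartheta.$$
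Moreover, $\ln\bar F_l(e^u;\cdot)$ is $Cu$-Lipschitz, so $(\mathcal F)$ holds. The tail index is $\gamma=(1-\sum_{l'\le l}\varphi_{l'})^{-1}$. It satisfies $(\mathcal H_s)$, and it is smooth for finite $l$.

By dominated convergence, $\sum_{l'\le l}R_{l'}=o(e^{-\beta u})$ uniformly in $z$. So (6) holds with $c_2=1$ and $\rho(z)=-\beta\gamma(z)$, which is within $\varepsilon$ of $\rho_0$. Hence $P_l\in\mathcal P$ for all $l\le\infty$.

*The perturbation cannot be detected.* For covariates in $Q_i$,
$$\frac{dP_l}{dP_{l-1}}=M_l-\frac{\partial_uM_l}{\alpha_{l-1}}=1+\varsigma_i\Delta_1+\Delta_2.$$
The functions $\Delta_1$ and $\Delta_2$ do not depend on the signs. They have conditional mean zero given the covariate, because both signs give probability laws. Also
$$|\Delta_1|\le C\delta(1+w)e^{\delta w}\mathbf 1\{u>u_1\},\qquad |\Delta_2|\le C\delta^2(1+w)^2e^{\delta w}\mathbf 1\{u>2u_1\}.$$

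Let $J^i_{mm'}:=\int_{\{z\in Q_i\}}\Delta_m\Delta_{m'}\,dP_{l-1}$ and $\tau:=e^{-(1-\vartheta)u_1}=\delta^{(1-\vartheta)^2/\beta}$. The bound on the hazard gives
$$J^i_{11}\le Ch^p\delta^2\tau,\qquad J^i_{22}\le CL^4h^p\delta^4\tau^2.$$

Consider the uniform mixture of the laws $P_l^{\otimes n}$ over the signs. Its likelihood ratio with respect to $P_{l-1}^{\otimes n}$ has second moment
$$\mathbb E_{\varsigma,\varsigma'}\Big[1+\sum_i\big\{\varsigma_i\varsigma_i'J^i_{11}+(\varsigma_i+\varsigma_i')J^i_{12}+J^i_{22}\big\}\Big]^n.$$
The random part of the $i$-th term is centred and bounded by $2J^i_{11}+J^i_{22}$. By $1+t\le e^t$ and Hoeffding's lemma, the second moment is at most
$$\exp\sum_i\big\{nJ^i_{22}+4(nJ^i_{11})^2+(nJ^i_{22})^2\big\}.\tag{18}$$

There are at most $h^{-p}$ cubes, so
$$\sum_inJ^i_{22}\le CL^4n\delta^4\tau^2,\qquad \sum_i(nJ^i_{11})^2\le C(nh^{p/2}\delta^2\tau)^2.$$
As $\vartheta\to0$, the exponents of $n$ in these bounds tend to
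$$1-c'(4+2/\beta)\qquad\text{and}\qquad2\{1-c'(2+p/(2s)+1/\beta)\}.$$
Both are negative because $c'>1/\kappa^*$. For small $\vartheta$, (18) therefore tends to $1$. The total variation distance between the mixture and $P_{l-1}^{\otimes n}$ then tends to zero as $n\to\infty$.

*Coverage fails.* Consider the event that $|\varphi_l(X_0)|=\delta$, that $I_n(X_0)$ has length at most $n^{-c}$, and that it contains the tail index of $P_{l-1}$ at $X_0$. This event does not depend on the signs. By (V) and (L$_c$), its probability under $P_{l-1}$ is at least $2/3-1/10-o(1)$. For large $n_l$ we can therefore choose the signs so that its probability under $P_l$ is at least $0.55$.

On this event the two tail indices at $X_0$ differ by at least $\delta/2>n^{-c}$. So the coverage under $P_l$ at sample size $n_l$ is at most $0.45$.

The total variation distance between $P_l$ and $P_{l-1}$ and the uniform distance between their tail indices are both at most $C\delta$. We also require $C\delta\le2^{-l}n_{l-1}^{-1-c}/20$ at each stage. Then $P_\infty^{\otimes n_l}$ is within $0.05$ of $P_l^{\otimes n_l}$ in total variation. On the event above, the tail indices of $P_\infty$ and $P_{l-1}$ at $X_0$ still differ by more than $n_l^{-c}$. Hence the coverage under $P_\infty$ is at most $1/2$ at every $n_l$. This contradicts (V).

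*Impossibility in (ii).* Take $c'\in(1/\kappa,c)$ and use a single cube of side $h$ centred at $x$. The sum in (18) has one term, and
$$n(J^1_{11}+J^1_{22})\le Cnh^p\delta^2\tau.$$
As $\vartheta\to0$, the exponent of $n$ tends to $1-c'\kappa<0$. Since $|\varphi_l(x)|=\delta$, the rest of the argument is unchanged. ∎

## References

[1] Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95, 473–480.

[2] Beirlant, J., Goegebeur, Y., 2004. Local polynomial maximum likelihood estimation for Pareto-type distributions. *Journal of Multivariate Analysis* 89, 97–118.

[3] Bladt, M., Glargaard, L., Henningsen, T., 2025. Conditional extreme value estimation for dependent time series. arXiv:2503.22366.

[4] Cai, T.T., Low, M., Ma, Z., 2014. Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association* 109, 1054–1070.

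[5] Carpentier, A., Kim, A.K.H., 2014. Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. *Electronic Journal of Statistics* 8, 2066–2110.

[6] Daouia, A., Gardes, L., Girard, S., Lekina, A., 2011. Kernel estimators of extreme level curves. *Test* 20, 311–333.

[7] Daouia, A., Stupfler, G., Usseglio-Carleve, A., 2023. Inference for extremal regression with dependent heavy-tailed data. *Annals of Statistics* 51, 2040–2066.

[8] de Haan, L., Ferreira, A., 2006. *Extreme Value Theory: An Introduction*. Springer.

[9] Drees, H., Kaufmann, E., 1998. Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Processes and their Applications* 75, 149–172.

[10] Gardes, L., Girard, S., 2008. A moving window approach for nonparametric estimation of the conditional tail index. *Journal of Multivariate Analysis* 99, 2368–2388.

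[11] Gardes, L., Stupfler, G., 2014. Estimation of the conditional tail index using a smoothed local Hill estimator. *Extremes* 17, 45–75.

[12] Goegebeur, Y., Guillou, A., Schorgen, A., 2014. Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics* 48, 732–755.

[13] Goegebeur, Y., Guillou, A., Stupfler, G., 2015. Uniform asymptotic properties of a nonparametric regression estimator of conditional tails. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 51, 1190–1213.

[14] Ingster, Yu.I., 1993. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

[15] Lederer, J., Sabourin, A., Taheri, M., 2025. Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

[16] Li, K.-C., 1989. Honest confidence regions for nonparametric regression. *Annals of Statistics* 17, 1001–1008.

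[17] Li, S., Peng, L., 2026. Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

[18] Low, M.G., 1997. On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

[19] Nychka, D., 1988. Bayesian confidence intervals for smoothing splines. *Journal of the American Statistical Association* 83, 1134–1143.

[20] Robins, J., van der Vaart, A., 2006. Adaptive nonparametric confidence sets. *Annals of Statistics* 34, 229–253.

[21] Wahba, G., 1983. Bayesian "confidence intervals" for the cross-validated smoothing spline. *Journal of the Royal Statistical Society Series B* 45, 133–150.
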